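# A Short Proof and a Correction of the Sensor-Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fu, Heinz, Jardine and Tanner state that a class of languages learnable by state merging remains learnable, up to observation-equivalence, when its words are seen through a sensor. As printed, the statement is false. We give a short proof of a corrected statement valid for every sensor, and we prove the printed statement for exactly those sensors for which it is true.

**Keywords:** identification in the limit, regular languages, partial observation

## 1. Motivation

This note concerns Theorem 8 of Fu et al. (2014), which turns a state-merging learner into a learner for words seen through a sensor. Their proof lifts Myhill–Nerode relations to a product alphabet and then to sets of words, merges states under the lifted relation, and relabels the resulting automaton. All of these steps can be dropped. The only information needed from the given learner is a bound on the number of states.

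The statement needs two repairs. First, two quantifiers in the definition of observation-equivalence must be exchanged. Otherwise a pair of languages over three letters refutes the theorem (Example 5), so **no proof of it as printed is possible**. Second, the original proof takes for granted that the new learner can compute the old learner's merging relation. We make this a hypothesis, since the theorem also fails without it. Theorem 7 is the repaired statement. Propositions 8 and 9, which its proof does not use, determine exactly when each repair can be omitted.

The learning techniques below are classical. Guessing a minimal consistent language is standard (see Angluin, 1980), and it is folklore that this identifies any finite class. Kleinberg et al. (2026) use a recent variant. The diagonal argument in Proposition 9 is due to Gold (1967). Conditions under which learnability passes through finite-valued relations or homomorphisms were given by Kanazawa (1996) and by Kobayashi and Yokomori (1997), and Bolander et al. (2021) study learning up to observational limits in another model. We know of no other proof or correction of the theorem of Fu et al.

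Our strategy is to search among automata for the hidden language while comparing them by what the sensor would show. A bound on the number of states makes the search finite, and its result needs no decoding.

## 2. Main results

Alphabets are finite and nonempty. For $L\subseteq\Sigma^*$, write $x\sim_L y$ if $xz\in L\Leftrightarrow yz\in L$ for all $z$. We use two textbook facts (Hopcroft and Ullman, 1979). If $\sim_L$ has at most $k$ classes, then some DFA with $k$ states accepts $L$. Membership and inclusion are decidable for languages given by nondeterministic finite automata.

A *state-merging algorithm* computes from a finite sample a decidable equivalence relation on $\Sigma^*$, and returns the quotient of the sample's prefix tree acceptor by that relation. For example, let $\equiv_n$ put each word of length at most $n$ in its own class and all longer words in one further class. For every $L\subseteq\Sigma^{\le n}$, this relation refines $\sim_L$ and leaves the prefix tree unchanged. Merging by $\equiv_n$ therefore identifies all such $L$.

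**Definition 1 (Sensor model)** *A sensor model consists of an alphabet $\Sigma$, an alphabet $\Theta$ of configurations, an equivalence relation $\sim_\theta$ on $\Sigma$ for each $\theta\in\Theta$, and a regular language $L_\Theta\subseteq\Theta^*$.*

Let $[\sigma]_\theta$ be the $\sim_\theta$-class of $\sigma$. Under $u=\theta_1\cdots\theta_n$, the word $v=\sigma_1\cdots\sigma_n$ is seen as
$$o(u,v)=(\theta_1,[\sigma_1]_{\theta_1})\cdots(\theta_n,[\sigma_n]_{\theta_n}).$$
Write $v\sim_u v'$ if both words have length $|u|$ and $o(u,v)=o(u,v')$, and let $[v]_u$ be the class of $v$. Put
$$U(v)=\{u\in L_\Theta : |u|=|v|\},\qquad O(L)=\{o(u,v): v\in L,\ u\in U(v)\}.$$
Thus $O(L)$ is the language $L_{\mathsf{sensor}}$ of Fu et al. We abbreviate $O(L(G))$ to $O(G)$.

**Definition 2 (Observation-equivalence)** *Languages $L$ and $L'$ are* observation-equivalent *if*
$$(\forall v\in L)(\exists v'\in L')(\forall u\in U(v))\;[v\sim_u v'],$$
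*and likewise with $L$ and $L'$ exchanged. They are* weakly observation-equivalent *if*
$$(\forall v\in L)(\forall u\in U(v))(\exists v'\in L')\;[v\sim_u v'],$$
*and likewise with $L$ and $L'$ exchanged.*

The first notion is the printed one. It implies the second, which says exactly that $O(L)=O(L')$.

A *presentation* of a set is an infinite sequence $\phi$ whose range is that set, so the set must be nonempty. Its first $m$ terms form $\phi[m]$.

**Definition 3 (Sensor-identification in the limit)** *An algorithm* (weakly) sensor-identifies *$\mathcal L$ if, for each $L\in\mathcal L$ and each presentation $\phi$ of $O(L)$, its output on $\phi[m]$ is eventually a constant grammar whose language is (weakly) observation-equivalent to $L$.*

The original proof uses three properties of the merging relation $\sim_{\mathfrak A}$: the new learner can compute it, it has finite index in the limit, and it refines $\sim_L$ in the limit. We record these properties, requiring the last only on prefixes.

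**Definition 4 (Available relation)** *Let a state-merging algorithm $\mathfrak A$ identify $\mathcal L$. Its relation is* available *if a decidable equivalence relation $\sim_m$ on $\Sigma^*$ can be computed from $\phi[m]$ so that the following holds. Whenever $\phi$ presents $O(L)$ with $L\in\mathcal L$, the relations $\sim_m$ eventually equal a single relation $\sim_{\mathfrak A}$, which has finite index and refines $\sim_L$ on the prefixes of words of $L$.*

The limit may depend on $L$ and $\phi$. Availability is automatic if $\mathfrak A$ always merges by the same finite-index relation and that relation refines each $\sim_L$, as $\equiv_n$ does above.

**Example 5 (The printed theorem fails)** Let $\Sigma=\{a,b,c\}$, $\Theta=\{1,2\}$ and $L_\Theta=\Theta^*$. Configuration 1 confuses only $a$ with $b$, and configuration 2 confuses only $b$ with $c$. Merging by $\equiv_1$ identifies both $L=\{a,b,c\}$ and $L'=\{a,c\}$, and $O(L)=O(L')$.

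The only word that looks like $b$ in both configurations is $b$ itself. Hence every language observation-equivalent to $L$ contains $b$, and no language observation-equivalent to $L'$ does. On a presentation of $O(L)=O(L')$, every learner fails for one of the two targets.

Exchanging the quantifiers does not rescue the original proof. For this sensor and the target $\{b\}$, its last step replaces each observed class by its least letter and returns $\{a,b\}$. That language produces the observation $(2,\{a\})$, which the target does not. So Lemma 7 of Fu et al. fails for both notions of equivalence.

Call $u\in U(v)$ a *best view* of $v$ if $[v]_u\subseteq[v]_{u'}$ for all $u'\in U(v)$. A model *has best views* if every $v$ with $U(v)\ne\emptyset$ has one. This holds, for instance, if $L_\Theta$ has at most one word of each length.

**Lemma 6** *If the model has best views and $O(L)=O(L')\neq\emptyset$, then $L$ and $L'$ are observation-equivalent.*

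**Proof.** Let $v\in L$. If $U(v)=\emptyset$, any word of the nonempty language $L'$ serves as $v'$. Otherwise let $u$ be a best view of $v$. Since $o(u,v)\in O(L')$, some $v'\in L'$ lies in $[v]_u$, and hence in $[v]_{u'}$ for all $u'\in U(v)$. The other direction is symmetric. □

**Theorem 7 (Main result)** *Fix any sensor model. If a state-merging algorithm with available relation identifies $\mathcal L$ in the limit from positive data, then some algorithm $\mathfrak B$ weakly sensor-identifies $\mathcal L$. If the model has best views, then $\mathfrak B$ sensor-identifies $\mathcal L$.*

**Proof.** On input $\phi[m]$, let $k_m$ be the number of $\sim_m$-classes that meet $\Sigma^{\le m}$. A *candidate* is a DFA $G$ over $\Sigma$ with states $0,\dots,k_m$ such that $O(G)$ contains every term of $\phi[m]$. Candidates exist, since $G$ may accept $\Sigma^*$. The algorithm $\mathfrak B$ outputs the first candidate, in a fixed order of DFAs, for which $O(G)$ is minimal under inclusion among the candidates. This is effective: an automaton for $O(G)$ runs a DFA for $L_\Theta$ alongside $G$, moving from $(p,q)$ to $(p\cdot\theta,\,q\cdot\sigma)$ on the letter $(\theta,[\sigma]_\theta)$.

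Let $\phi$ present $O(L)$ with $L\in\mathcal L$. Then $k_m$ eventually equals the index $k$ of $\sim_{\mathfrak A}$. There are finitely many DFAs with states $0,\dots,k$. One of them accepts $L$, because the prefixes of $L$ fall into at most $k$ classes of $\sim_L$ and all other words into at most one. Each of them with $O(L)\not\subseteq O(G)$ is eventually excluded for good by a term of $\phi$. From some stage on, therefore, the candidates are exactly those with $O(L)\subseteq O(G)$, and the output is a constant $G^*$. As a DFA for $L$ is a candidate, minimality forces $O(G^*)=O(L)$. Lemma 6 gives the last assertion. □

We now determine when the two repairs are needed, beginning with the exchange of quantifiers.

**Proposition 8** *A sensor model has best views if and only if every class identified by a state-merging algorithm with available relation is sensor-identifiable.*

**Proof.** Theorem 7 gives one direction. For the other, suppose that $U(v)\ne\emptyset$ and $v$ has no best view. Put
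$$n=|v|,\qquad C=\bigcap_{u\in U(v)}[v]_u,\qquad L=\Sigma^n,\qquad L'=\Sigma^n\setminus C.$$
Merging by $\equiv_n$ identifies $\{L,L'\}$. For $x\in C$ and $u\in U(v)$, the class $[x]_u=[v]_u$ properly contains $C$, so it meets $L'$. Hence $O(L')=O(L)\ne\emptyset$.

The words that look like a given $x\in C$ under every $u\in U(v)$ are exactly the words of $C$. So every language observation-equivalent to $L$ meets $C$, and no language observation-equivalent to $L'$ does. No learner succeeds for both targets on a common presentation. □

Finally, we drop availability and let the merging relation depend freely on a sample that the new learner never sees. Call a model *lossless* if every $v\in\Sigma^*$ has some $u\in U(v)$ with $[v]_u=\{v\}$.

**Proposition 9** *Fix a sensor model. Every class identified by a state-merging algorithm is weakly sensor-identifiable if and only if the model is lossless or $L_\Theta$ is finite. Every such class is sensor-identifiable if and only if, in addition, the model has best views.*

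**Proof.** Suppose the model is lossless. The terms of $\phi$ in which every class is a singleton spell out exactly the words of $L$. Pass these words to the given algorithm, repeating the latest one whenever a term of another kind arrives. This is a presentation of $L$, so the algorithm converges to a grammar for $L$.

Suppose $L_\Theta\subseteq\Theta^{\le n}$. Then $O(L)=O(L\cap\Sigma^{\le n})$ for every $L$. So the learner that Theorem 7 provides for the subsets of $\Sigma^{\le n}$ weakly sensor-identifies every class.

Conversely, suppose that $L_\Theta$ is infinite and that some $v$ has $[v]_u\ne\{v\}$ for all $u\in U(v)$. Let $\mathcal L$ consist of $\Sigma^*$ and the languages $F_n=\Sigma^{\le n}\setminus\{v\}$ for $n>|v|$. The following algorithm identifies $\mathcal L$. If the sample contains $v$, merge all states. Otherwise merge by $\equiv_\ell$, where $\ell$ is the greatest length in the sample. For each target $L\in\mathcal L$, this relation even stabilizes to a finite-index refinement of $\sim_L$.

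Every observation of $v$ is also an observation of another word of the same length, so $O(F_n)=O(\Sigma^{\le n})$. These finite sets increase to $O(\Sigma^*)$, which is infinite because $L_\Theta$ is. List its elements as $w_1,w_2,\dots$, and suppose that $\mathfrak B$ weakly sensor-identifies $\mathcal L$.

Starting from the empty sequence $\tau_0$, define $\tau_i$ as follows. Append $w_i$ to $\tau_{i-1}$, and choose $n$ so that $O(F_n)$ contains all terms so far. Continue with a presentation of $O(F_n)$ until $\mathfrak B$ outputs a grammar $G$ with $O(G)=O(F_n)$, as it eventually must. Let $\tau_i$ be the resulting finite sequence. The limit of the $\tau_i$ presents $O(\Sigma^*)$, yet on it $\mathfrak B$ infinitely often outputs a $G$ with $O(G)$ finite. This contradiction proves the first assertion.

For the second, sufficiency follows from the first assertion and Lemma 6. Necessity follows from the first assertion and Proposition 8. □

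Standard algorithms can fail in this way too. The zero-reversible languages are those accepted by an automaton that is deterministic both forwards and backwards, and Angluin (1982) identifies them by state merging. They include $a(aa)^*$ and each $Z_n=\{a^iba^i:0\le i\le n\}$. Take a single configuration $\theta$ that confuses $a$ with $b$, and let $L_\Theta=\theta^*$. The finite sets $O(Z_n)$ increase to the infinite set $O(a(aa)^*)$, so the same diagonal argument applies.

The planning application of Fu et al. starts from a model of the environment's partially observed language. Under its hypothesis, Theorem 7 yields an automaton for exactly that language, whatever the sensor. Our learner uses exhaustive search, and, like the original theorem, Theorem 7 makes no claim about running time.

## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

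Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29:741–765, 1982.

Thomas Bolander, Nina Gierasimczuk, and Andrés Occhipinti Liberman. Learning to act and observe in partially observable domains. arXiv:2109.06076, 2021.

Jie Fu, Jeffrey Heinz, Adam Jardine, and Herbert G. Tanner. Perception-based grammatical inference for adaptive systems. In *12th International Conference on Grammatical Inference, Work in Progress Track*, pages 1–5, 2014.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

John E. Hopcroft and Jeffrey D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

Makoto Kanazawa. Identification in the limit of categorial grammars. *Journal of Logic, Language and Information*, 5:115–155, 1996.

Jon Kleinberg, Anay Mehrotra, Amin Saberi, and Grigoris Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

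Satoshi Kobayashi and Takashi Yokomori. Identifiability of subspaces and homomorphic images of zero-reversible languages. In *Algorithmic Learning Theory*. Springer, 1997.
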